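\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assert}{Assertion}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\hX}{\hat{X}}

\begin{document}

\title{A Short Proof of Greedy Optimality for Control with Fixed-Rate Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a fully observed scalar linear system with i.i.d.\ log-concave disturbances, controlled over a noiseless channel whose rate is fixed or varies independently of the disturbances. Khina, Nakahira, Su, Y\i ld\i z and Hassibi showed that Bayesian filtering, combined with the Lloyd--Max algorithm run to convergence, yields the optimal greedy policy for a quadratic cost. Their proof relies on the theorem of Fleischer, Trushkin and Kieffer that the algorithm finds the unique optimal quantizer of a log-concave density. We give a short, self-contained proof of both results. Its main step bounds the squared distance to a codebook from below by a sum of clipped parabolas, one per reproduction point. This splits the design of an $N$-point quantizer into $N$ one-point problems, each settled by a single sign comparison. The outcome is one inequality, which bounds the suboptimality of a codebook in terms of the length of the next Lloyd--Max step.
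\end{abstract}

\section{Introduction}
\label{s:intro}

When the sensor and the controller of a system are joined by a digital link, only a few bits may be available to describe each state. The rates that allow such a system to be stabilized are well understood, both for constant rates~\cite{NairEvans} and for rates that vary with time~\cite{Minero}. It is harder to decide how the bits should be spent in order to keep the control cost low.

For a quadratic cost, this is a question about quantizer design~\cite{Fischer,TSM}. A natural answer, used by Bao et al.~\cite{Bao} and by Nakahira~\cite{Nakahira}, is to run the Lloyd--Max algorithm~\cite{Lloyd,Max} at every time step. The main theorem of Khina et al.~\cite[Thm.~2]{Khina} states that, for a scalar system whose i.i.d.\ disturbances have a log-concave probability density function (PDF), this gives the optimal greedy policy.

The proof in~\cite{Khina} is brief because it quotes three results: control--estimation separation, the closure of log-concave functions under convolution, and the convergence of the Lloyd--Max algorithm to the unique optimal quantizer of a log-concave PDF. The difficulty lies in the last of these, which is due to Fleischer~\cite{Fleischer}, Trushkin~\cite{Trushkin} and Kieffer~\cite{Kieffer}; see also~\cite[Thm.~5.1]{GrafLuschgy}.

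The proofs of that result known to us work by ruling out a second stationary quantizer. One approach tracks how centroids respond to the movement of cell boundaries~\cite{Trushkin,Kieffer}; it is connected to likelihood-ratio orderings in~\cite{MeaseNair} and carried over to signaling games in~\cite{Kazikli}. Another shows, through the Hessian, that every stationary point is a strict local minimum, and then applies a mountain-pass lemma~\cite{LambertonPages,JourdainPages}. An elementary treatment of the case of two cells appears in~\cite{NistorPopescu}.

In this work, we compare a codebook directly with all its competitors. Let $D$ be the mean squared error for a log-concave source, and let one Lloyd--Max step move the ordered codebook $c$ to $c'$. We show that every ordered codebook $y$ of the same size $N$ satisfies
\begin{align}
\label{eq:key}
    D(c)-D(y)\le 2\sum_{i=1}^N |c_i'-c_i|\,|y_i-c_i| .
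\end{align}
Hence a codebook that the algorithm does not move is globally optimal. Convergence follows by taking limits in~\eqref{eq:key}, and uniqueness by examining the case of equality.

The model is described in Sec.~\ref{s:model}. In Sec.~\ref{ss:quantizer} we prove~\eqref{eq:key} and the convergence theorem, and in Sec.~\ref{ss:control} we derive greedy optimality, proving along the way what is needed of the other two quoted results. The theorems are those of~\cite{Khina} and~\cite{Fleischer,Trushkin,Kieffer}. Our contribution is the clipping argument behind~\eqref{eq:key}, which we have not found in the literature, and the proof built on it. We close with a discussion in Sec.~\ref{s:discuss}.

\section{Problem Setup}
\label{s:model}

We use the i.i.d.\ model of~\cite{Khina}. Write $[i:j]\triangleq\{i,\ldots,j\}$ and $X^t\triangleq(X_1,\ldots,X_t)$. The state evolves as
\begin{align}
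\label{eq:plant}
    X_{t+1}=aX_t+W_t+U_t,\qquad t\in[0:T-1],
\end{align}
where $a\in\reals$ and $X_0=U_0=0$. The disturbances $\{W_t\}$ are i.i.d., with zero mean, variance $\sigma_W^2$ and a log-concave PDF $f_W$.

\begin{defn}[Log-concave function]
A function $f:\reals\to[0,\infty)$ is log-concave if $\log f$, which may take the value $-\infty$, is concave.
\end{defn}

We need only elementary consequences of concavity. For a log-concave PDF $f$, the interior $S$ of $\{f>0\}$ is an interval on which $f$ is continuous. Moreover, $f$ is bounded and has exponentially decaying tails, so all its moments are finite. Finally,
\begin{align}
\label{eq:lc}
    f(z)f(w+\delta)\le f(z+\delta)f(w),\qquad z\le w,\ \ \delta\ge0,
\end{align}
because $z+\delta$ and $w$ are convex combinations of $z$ and $w+\delta$ with complementary weights.

At time $t\in[1:T-1]$, the observer sends an index $\ell_t=\mathcal{E}_t(X^t)\in[1:2^{R_t}]$ over a noiseless channel, and the controller applies $U_t=\mathcal{D}_t(\ell^t)$. The maps $\mathcal{E}_t$ and $\mathcal{D}_t$ are arbitrary measurable functions.

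\begin{remark}[Time-varying rates]
The rates $R_t\in\{0,1,2,\ldots\}$ may be random, with any joint law, provided that they are independent of the disturbances and both ends know $R_t$ at time $t$. A packet erasure is the case $R_t=0$. We condition on the rates throughout and treat them as constants; the inequalities we prove may then be averaged over them.
\end{remark}

Given weights $q_t,r_t\ge0$, the control cost is $\bar J_T\triangleq\frac1T\sum_{t=1}^TJ_t$, where
\begin{align*}
    J_t\triangleq\E{q_tX_t^2+r_tU_t^2}\quad (t<T),\qquad J_T\triangleq\E{q_TX_T^2}.
\end{align*}

\section{Optimal Greedy Control}
\label{s:greedy}

We first treat the quantization of a single log-concave variable, and then apply the result at each time step.

\subsection{Quantizer Design}
\label{ss:quantizer}

Fix $N\ge1$ and a random variable $X$ with a log-concave PDF $f$. The distortion of $c\in\reals^N$ is
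\begin{align*}
    D(c)\triangleq\E{\min_i\,(X-c_i)^2},
\end{align*}
a continuous function of $c$. The \emph{centroid} of an interval $I$ of positive probability is $\E{X\mid X\in I}$. It lies in $S$ and in the interior of $I$.

\begin{defn}[Codebook]
A \emph{codebook} is a tuple $c$ with $c_1<\cdots<c_N$. Its \emph{cells} are the intervals $I_i$ with endpoints $p_{i-1}$ and $p_i$, where $p_0=-\infty$, $p_N=\infty$, and $p_i=(c_i+c_{i+1})/2$ otherwise. (Endpoints have probability zero and may be assigned to either side.) The codebook is \emph{admissible} if all its cells have positive probability. In that case $c_i'$ denotes the centroid of $I_i$.
\end{defn}

A codebook with all its points in $S$ is admissible; in particular, $c'$ is. Mapping each $I_i$ to $c_i'$ in place of $c_i$, and then passing to nearest neighbors, shows that
\begin{align}
\label{eq:descent}
    D(c')\le D(c)-\sum_{i=1}^N\Pr(X\in I_i)\,(c_i'-c_i)^2 .
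\end{align}

\begin{algo}[Lloyd--Max quantization]
\label{algo:LM}
\

\textbf{\textit{Initial step.}} Split $\reals$ into any $N$ intervals of positive probability, and let $c^{(0)}$ list their centroids.

\textbf{\textit{Iterative step.}} Set $c^{(n+1)}=(c^{(n)})'$.
\end{algo}

\begin{thm}
\label{thm:LM}
Let $f$ be log-concave. Then $D$ has exactly one minimizer $c^*$ with $c^*_1\le\cdots\le c^*_N$. It is an admissible codebook with $(c^*)'=c^*$, and Alg.~\ref{algo:LM} converges to it from every initial partition.
\end{thm}

The proof uses two lemmas. The first is a form of the classical monotone likelihood-ratio property of log-concave PDFs~\cite{Karlin}.

\begin{lemma}[Shift]
\label{lem:shift}
Let $I$ be an interval of positive probability with centroid $m$. For every $\delta\in\reals$,
\begin{align*}
    \delta\int_I(x-m)f(x+\delta)\,dx\le0 .
\end{align*}
If equality holds and $\delta\ne0$, then $f(x+\delta)=\gamma f(x)$ a.e.\ on $I$ for some constant $\gamma$.
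\end{lemma}

\begin{IEEEproof}
Put $\gamma=f(m+\delta)/f(m)$. For all $x$,
\begin{align*}
    \delta\,(x-m)\big[f(x+\delta)-\gamma f(x)\big]\le0 .
\end{align*}
For $\delta\ge0$ this is~\eqref{eq:lc} at the points $x$ and $m$, and for $\delta<0$ it follows by reflection. Integrate over $I$ and use $\int_I(x-m)f(x)\,dx=0$. Equality forces the left side above to vanish a.e.\ on $I$.
\end{IEEEproof}

\begin{lemma}[Comparison]
\label{lem:key}
Inequality~\eqref{eq:key} holds for every admissible codebook $c$ and every codebook $y$.
\end{lemma}

\begin{IEEEproof}
Let $d_i=(c_{i+1}-c_i)/2$ for $i\in[1:N-1]$, let $d_0=d_N=\infty$, and let $K=\sum_{i=1}^{N-1}d_i^2$. Clip the squared error of $c_i$ at the two ends of its cell:
\begin{align*}
    \rho_i(z)\triangleq
    \begin{cases}
        \min\{z^2,d_{i-1}^2\}, & z\le0,\\
        \min\{z^2,d_i^2\}, & z\ge0 .
    \end{cases}
\end{align*}
Given $x$, let $y_j$ be a point of $y$ nearest to $x$. The points before $y_j$ lie to the left of $x$, and those after it lie to the right. Hence
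\begin{align}
\label{eq:terms}
    \rho_i(x-y_i)\le
    \begin{cases}
        d_i^2, & i<j,\\
        (x-y_j)^2, & i=j,\\
        d_{i-1}^2, & i>j .
    \end{cases}
\end{align}
Each of $d_1^2,\ldots,d_{N-1}^2$ occurs once on the right, so
\begin{align}
\label{eq:minorant}
    \sum_{i=1}^N\rho_i(x-y_i)\le K+\min_j\,(x-y_j)^2 .
\end{align}
When $y=c$, we have $x\in[p_{j-1},p_j]$ and every bound in~\eqref{eq:terms} is an equality. Taking expectations gives
\begin{align}
\label{eq:split}
    D(c)-D(y)\le\sum_{i=1}^N\E{\rho_i(X-c_i)-\rho_i(X-y_i)} .
\end{align}

The reproduction points are now decoupled. The function $x\mapsto\rho_i(x-c_i)$ has derivative $2(x-c_i)$ inside $I_i$ and zero outside. By Fubini's theorem, the $i$th term of~\eqref{eq:split} therefore equals
\begin{align*}
    2\int_0^{y_i-c_i}\!\!\int_{I_i}(x-c_i)f(x+\delta)\,dx\,d\delta .
\end{align*}
Write $x-c_i=(x-c_i')+(c_i'-c_i)$. By Lem.~\ref{lem:shift}, the first summand contributes at most zero, whatever the sign of $y_i-c_i$. The second contributes at most $2|c_i'-c_i|\,|y_i-c_i|$, because $f$ integrates to one.
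\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:LM}]
\textit{The iterates are bounded.}
Translate $X$ so that $0\in S$, and let $b=\E{X\mid X>0}$. For $p\in S$ with $p>0$, Lem.~\ref{lem:shift} with $I=(0,\infty)$ and $\delta=p$ gives $\E{X\mid X>p}\le p+b$. A centroid is nondecreasing in both endpoints of its interval, so
\begin{align*}
    c_i'\le\max\{p_{i-1},0\}+b .
\end{align*}
Consequently, for any $M\ge0$, the bounds $c_i\le M+2ib$ for all $i$ give $p_{i-1}\le M+(2i-1)b$, and are inherited by $c'$. They hold for $c^{(0)}$ when $M$ is large. A lower bound follows by reflection.

\textit{Every limit point minimizes $D$.}
Let $c^{(n)}\to u$ along a subsequence, and refine it so that $c^{(n+1)}\to v$. Suppose that $u_i\ne v_i$. The $i$th cell of $c^{(n)}$ contains $c_i^{(n)}$ and $c_i^{(n+1)}$, both of which lie in $S$, so its probability stays bounded away from zero along the subsequence. By~\eqref{eq:descent}, the nonincreasing sequence $D(c^{(n)})$ then drops by a fixed amount infinitely often, which is impossible. Hence $u=v$, and~\eqref{eq:key} gives $D(u)\le D(y)$ for every codebook $y$. By symmetry and continuity of $D$, the same holds for all $y\in\reals^N$.

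\textit{Every ordered minimizer $c$ is admissible and satisfies $c'=c$.}
A repeated point, or a point whose cell has probability zero, could be removed at no cost. Placing it at an unused point of $S$ would strictly lower $D$. So $c$ is an admissible codebook, and~\eqref{eq:descent} forces $c'=c$. In particular, its points lie in $S$.

\textit{The ordered minimizer is unique.}
Let $c$ and $y$ be two of them. The left side of~\eqref{eq:split} is zero, and the right side is at most zero because $c'=c$. Thus~\eqref{eq:minorant} is an equality a.e.\ on $S$, and by continuity everywhere on $S$. Take $x=(y_j+y_{j+1})/2$ and $e=(y_{j+1}-y_j)/2$. Equality in~\eqref{eq:terms} for $i=j$ gives $e\le d_j$, and for $i=j+1$ it gives $e\ge d_j$. So $y$ has the same gaps as $c$, that is, $y_i=c_i+\delta$ for all $i$ and some $\delta$.

Suppose that $\delta\ne0$. The condition $y'=y$ reads $\int_{I_i}(x-c_i)f(x+\delta)\,dx=0$, so Lem.~\ref{lem:shift} gives $f(x+\delta)=\gamma_if(x)$ a.e.\ on $I_i$. For $i\in[1:N-1]$, the points $p_i$ and $p_i+\delta$ lie in $S$, where $f$ is positive and continuous; hence $\gamma_i=\gamma_{i+1}$. The PDFs of $X-\delta$ and $X$ are therefore proportional, and so equal. This is impossible, as their means differ.

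The bounded sequence $c^{(n)}$ thus has a single limit point, and this point is the required $c^*$.
\end{IEEEproof}

\subsection{Controller Design}
\label{ss:control}

The link between control cost and quantization error is the usual completion of squares (cf.~\cite{Fischer,TSM}). Set $s_T=q_T$ and, for $t\in[1:T-1]$,
\begin{align*}
    k_t=\frac{a\,s_{t+1}}{r_t+s_{t+1}},\qquad
    s_t=q_t+a^2s_{t+1}-(r_t+s_{t+1})k_t^2 ,
\end{align*}
with $k_t=0$ if the denominator vanishes. These are the gains and the Riccati recursion used in~\cite{Khina}; note that $s_t\ge q_t$.

\begin{lemma}[Cost decomposition]
\label{lem:cost}
Let $G_t\triangleq(r_t+s_{t+1})\E{(U_t+k_tX_t)^2}$. For every policy,
\begin{align*}
    T\bar J_T=\sigma_W^2\sum_{t=1}^Ts_t+\sum_{t=1}^{T-1}G_t .
\end{align*}
\end{lemma}

\begin{IEEEproof}
Expanding both sides verifies that
\begin{align*}
    q_tx^2+r_tu^2+s_{t+1}(ax+u)^2=s_tx^2+(r_t+s_{t+1})(u+k_tx)^2 .
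\end{align*}
Since $W_t$ has zero mean and is independent of $(X_t,U_t)$, it follows that
\begin{align*}
    J_t+s_{t+1}\E{X_{t+1}^2}=s_t\E{X_t^2}+s_{t+1}\sigma_W^2+G_t .
\end{align*}
Sum over $t\in[1:T-1]$, and use $\E{X_1^2}=\sigma_W^2$ and $J_T=s_T\E{X_T^2}$.
\end{IEEEproof}

Let $\hX_t\triangleq\E{X_t\mid\ell^t}$ and $D_t\triangleq\mathbb{E}[(X_t-\hX_t)^2]$. In~\cite{Khina}, the greedy objective at time $t$ is the distortion $D_t$. We require, in addition, that the controller be the best one for the current term of the cost.

\begin{defn}[Greedy optimality]
\label{def:greedy}
A policy is \emph{greedy optimal} if, for every $t\in[1:T-1]$, with its actions before time $t$ held fixed, no other pair $(\mathcal{E}_t,\mathcal{D}_t)$ attains a smaller $D_t$ or a smaller $G_t$.
\end{defn}

\begin{algo}[Greedy control~{\cite[Alg.~2]{Khina}}]
\label{algo:greedy}
\

\textbf{\textit{Initialization.}} The prior of $X_1$ is $f_W$. At each time $t\in[1:T-1]$, both ends apply Alg.~\ref{algo:LM} with $N=2^{R_t}$ to the prior $f_{X_t|\ell^{t-1}}$, and take its limit $c^*$.

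\textbf{\textit{Observer/Encoder.}} Sends the index $\ell_t$ of the cell of $c^*$ that contains $X_t$.

\textbf{\textit{Controller/Decoder.}} Applies $U_t=-k_tc^*_{\ell_t}$.

\textbf{\textit{Update.}} Both ends restrict the prior to that cell and normalize it, which gives the posterior $f_{X_t|\ell^t}$. They obtain the next prior from~\eqref{eq:plant}.
\end{algo}

\begin{thm}
\label{thm:greedy}
Let $f_W$ be log-concave (for instance, Gaussian). Then Alg.~\ref{algo:greedy} is well defined, does not depend on the initial partitions used in Alg.~\ref{algo:LM}, and is greedy optimal. Moreover, given the same past actions, any encoder that minimizes $D_t$ produces the same estimate $\hX_t$ almost surely.
\end{thm}

As in~\cite{Khina}, we show that the priors remain log-concave. The one closure property that is not immediate is the following. We include its classical proof by the composition formula of total positivity~\cite{Karlin}.

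\begin{assert}
\label{assert:conv}
If $f$ and $g$ are log-concave PDFs, then so is $h=f*g$.
\end{assert}

\begin{IEEEproof}
For $\delta\ge0$, expanding the product below shows that $h(x)^2-h(x-\delta)h(x+\delta)$ equals
\begin{align*}
    \iint_{v<w}&\big[f(x-v)f(x-w+\delta)-f(x-w)f(x-v+\delta)\big]\\
    &\times\big[g(v)g(w-\delta)-g(w)g(v-\delta)\big]\,dv\,dw .
\end{align*}
Both brackets are nonnegative by~\eqref{eq:lc}, so $\log h$ is midpoint concave. Since $f$ is bounded and $g$ is integrable, $h$ is continuous, and hence log-concave.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:greedy}]
\textit{The priors are log-concave.}
This holds for $X_1=W_0$. If it holds at time $t$, then Thm.~\ref{thm:LM} provides $c^*$, whatever the initial partition. The posterior is a normalized restriction of the prior to an interval, so it is log-concave. Given $\ell^t$, the action $U_t$ is a constant, and $W_t$ is independent of $X_t$ with PDF $f_W$. If $a\ne0$, then $aX_t+U_t$ has a log-concave conditional PDF, and Assert.~\ref{assert:conv} applies to its sum with $W_t$. If $a=0$, the next prior is a translate of $f_W$.

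\textit{Each step is optimal.}
Fix $t$, condition on a value of $\ell^{t-1}$, and let $D$ be the distortion function of the corresponding prior. Take any encoder at time $t$, and any real function $Y$ of the index that it sends. The at most $2^{R_t}$ values of $Y$ are contained in some codebook $y$ of that size, so
\begin{align}
\label{eq:any}
    \E{(X_t-Y)^2\mid\ell^{t-1}}\ge D(y)\ge D(c^*) .
\end{align}
By Thm.~\ref{thm:LM}, equality holds if and only if $Y$ is almost surely the point of $c^*$ nearest to $X_t$. Under Alg.~\ref{algo:greedy} that point is $c^*_{\ell_t}$, and it equals $\hX_t$ because $(c^*)'=c^*$.

Now average~\eqref{eq:any} over $\ell^{t-1}$. Taking $Y$ to be the competitor's conditional mean proves the claims about $D_t$. If $k_t\ne0$, taking $Y=-U_t/k_t$ for the competitor's action $U_t$ proves the claim about $G_t$. If $k_t=0$, Alg.~\ref{algo:greedy} attains $G_t=0$.
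\end{IEEEproof}

\begin{remark}[Instantaneous cost]
The induction in~\cite{Khina} also describes the greedy step as minimizing $J_{t+1}$. For $r_t\equiv0$ this is contained in Thm.~\ref{thm:greedy}: either $q_{t+1}=0$, or $k_t=a$ and $J_{t+1}=q_{t+1}(\sigma_W^2+G_t/s_{t+1})$. With positive actuation weights, the description applies to the choice of quantizer, since minimizing $J_{t+1}$ over the actions as well would set $U_{t+1}=0$. Indeed, for $U_t=-\kappa\hX_t$, orthogonality of $\hX_t$ and $X_t-\hX_t$ gives
\begin{align*}
    \E{X_{t+1}^2}=\sigma_W^2+(a-\kappa)^2\E{X_t^2}+\kappa(2a-\kappa)D_t .
\end{align*}
The encoder of Alg.~\ref{algo:greedy} therefore minimizes the next state cost for every gain $\kappa$ between $0$ and $a$, including $k_t$ and $a$.
\end{remark}

\section{Discussion}
\label{s:discuss}

\subsection{Relation to Earlier Proofs}

The global optimality of a stationary codebook rests here on Lems.~\ref{lem:shift} and~\ref{lem:key} alone. It requires no existence or uniqueness theorem, no derivative of $f$ or of the Lloyd--Max map, and no induction over the cells. Bounded and unbounded supports are covered together, as are PDFs with affine pieces in their logarithm. Since~\eqref{eq:key} contains no cell probabilities, it passes to the limit without a separate proof that cells do not collapse along the iteration.

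The treatment of each one-point problem is related to Ibragimov's theorem that convolution with a log-concave PDF preserves unimodality~\cite{Ibragimov}. Each $\rho_i$ decreases and then increases, and Lem.~\ref{lem:shift} expresses the fact that $\eta\mapsto\E{\rho_i(X-\eta)}$ does the same when $c'=c$, with its minimum at $c_i$. Inequality~\eqref{eq:minorant} is what makes this one-point fact applicable to $N$ points at once.

\subsection{Finite Stopping}

Exact optimality, here and in~\cite{Khina}, refers to the limit of Alg.~\ref{algo:LM}. If the iteration is stopped early, the cells are still intervals, so the priors remain log-concave. For a given prior, the boundedness step in the proof of Thm.~\ref{thm:LM} supplies an explicit interval, of length $L$ say, that contains the points of all iterates and hence those of $c^*$. By~\eqref{eq:key}, the loss from stopping at iteration $n$ then has the computable bound
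\begin{align*}
    D(c^{(n)})-D(c^*)\le2L\sum_{i=1}^N\big|c_i^{(n+1)}-c_i^{(n)}\big| .
\end{align*}

\subsection{Global Optimality}

A greedy policy minimizes each term of Lem.~\ref{lem:cost} given the past, and need not minimize their sum~\cite{Fu}. We make no claim about the size of this gap. The event-triggered and successive-refinement schemes of~\cite{Khina} are also outside the scope of this work. It would be interesting to know whether a bound like~\eqref{eq:minorant} exists for the constrained quantizer of the event-triggered scheme, whose convergence to the global optimum is conjectured in~\cite{Khina}.

\end{document}
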